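# Latent Tree Models under Contamination: Size-Independent Error Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning a discrete latent tree model, such as a hidden Markov model or a phylogeny, when an adversary replaces an $\epsilon$ fraction of the samples. We give a polynomial-time algorithm, RLT, that recovers the unknown tree exactly and estimates the joint law of all observed and hidden variables to total variation error $O(\epsilon\sqrt{\log(1/\epsilon)})$. Neither the error nor the tolerated corruption level depends on the size or depth of the tree. We assume that probabilities on edges are bounded below and that the hidden states are observable. These conditions cover positive, well-conditioned hidden Markov models, and positive Markov models on trees of any depth above the Kesten–Stigum threshold. For symmetric binary models, we show that observability is necessary for recovering the tree.

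## 1 Introduction

Latent tree models explain the dependence among observed variables through a tree of unobserved ones. They are basic tools in sequence modelling and evolutionary biology, and they can be learned in polynomial time from clean data [Cha96, MR06, HKZ12]. Outliers pose a separate problem. A model with $n$ leaves has $\Theta(n)$ parameters, so even an error of $O(\epsilon)$ in each parameter only bounds the total variation error by $O(\epsilon\sqrt n)$.

Efficient estimators whose error does not grow with the dimension are known for several fully observed graphical models. Cheng, Diakonikolas, Kane and Stewart [CDKS18] asked whether graphical models can be learned efficiently when a constant fraction of the samples is corrupted. They answered the question for fully observed Bayesian networks of known structure. To our knowledge, no such guarantee was available for discrete latent trees, even for a hidden Markov chain of known structure.

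Hidden variables create two obstacles. First, correlations between individual leaves decay exponentially with distance, so the adversary can erase the entries on which the recovery of deep edges usually rests. Second, the observed moments cannot be estimated with bounded Euclidean error. Consider spins on a complete tree of depth $h$ with edge correlation $\rho$. Biasing the central spin by $\epsilon$ changes the law by $O(\epsilon)$ in total variation. Yet it moves the vector of leaf means by $\Theta(\epsilon(2\rho^2)^{h/2})$, which diverges when $2\rho^2>1$.

We overcome both obstacles by compressing every subtree into a few features whose dependence on distant variables decays geometrically. From these features we form one conditional moment equation per hidden vertex. The main technical step shows that the whole system of equations has bounded covariance, although the data do not. Solving it with robust updates gives a starting point close enough for robust likelihood steps to converge. Informally, our main result is that $O(n^4)+\tilde O(n/\epsilon^2)$ samples suffice to recover the tree, and to estimate all its parameters with total Euclidean error $\tilde O(\epsilon)$.

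Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 presents the algorithm and the main theorem. Section 5 treats hidden Markov models and phylogenies, including the lower bound, and Section 6 concludes. The supporting lemmas are proved in the appendices.

## 2 Related Work

### 2.1 Robust estimation

Efficient high-dimensional robust estimation began with [DKK+16, LRV16]. Cheng et al. [CDKS18] obtain error $O(\epsilon\sqrt{\log(1/\epsilon)})$ for balanced Bayesian networks of bounded in-degree. Diakonikolas, Kane, Stewart and Sun [DKSS21] obtain $O(\epsilon\log(1/\epsilon))$ for zero-field Ising models under Dobrushin's condition. Both require every variable to be observed.

We use three techniques from this literature. Our first step is a filtering version of the sum-of-squares moment estimator of [KSS18]. Robust estimates of gradients inside an iterative method were developed in [PSBR20, DKK+19], and for moment conditions in [RS22]. As in Bhatia et al. [BMD+19], we bound their error relative to the clean empirical mean, uniformly in the iterate, with a covariance that grows quadratically away from the solution. Our last step uses the current model to predict the covariance of the data, as in [DKSS21].

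### 2.2 Learning latent trees

The eigenvector method for identifying hidden states is due to Chang [Cha96] and Mossel and Roch [MR06]. Observable operators and their estimation by instrumental variables appear in [HKZ12, HDG15], and rank tests for building trees in [Eri05]. Linear estimators of ancestral states were analysed in [EKPS00], and ancestral reconstruction underlies the sharp results on topology recovery in [DMR11]. Kandiros et al. [KDDC23] learn arbitrary zero-field latent tree Ising models from clean samples.

For corrupted data, Zhang and Tan [ZT21] recover the structure of Gaussian latent trees when a vanishing fraction of the observations is corrupted. Hopkins and Li [HL24] study inference of the root of a known model from one corrupted configuration. Neither addresses learning the distribution with size-independent error.

## 3 Background

### 3.1 Latent tree models

Let $T$ be a tree with $n\ge4$ leaves whose other vertices, called *hidden*, have degree three. Let $(X_v)$ be a Markov random field on $T$. Hidden variables take values in $[q]$ and leaves in $[m]$, where $m\ge q\ge2$. Removing a hidden vertex leaves three components, its *branches*. A *clade* is the set of leaves on one side of an edge.

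Root $T$ at a leaf $o$, and call its child $v_0$. Write $p(w)$ for the parent of $w$, and $w\preceq v$ if $w$ is $v$ or a descendant of $v$. The parameter $\theta=(M_w)_w$ lists the tables
$$M_w(x,y)=\Pr(X_w=y\mid X_{p(w)}=x),$$
where $M_o$ is the single row giving the law of $X_o$. We write $\mathbf P_\theta$ for the law of all variables, $P_\theta$ for the law of the leaves, and $\theta^*$ for the true parameter.

Unmarked expectations and $L^k$ norms $\|\cdot\|_k$ refer to $\theta^*$. For arrays, $\|\cdot\|$ is the Euclidean norm of all entries.

### 3.2 Problem setup

We draw $N$ independent samples from $P_{\theta^*}$, and write $\mathbb E_N$ for their empirical mean. An adversary inspects them and replaces at most $\epsilon N$ by arbitrary points. The learner sees only the result and does not know $T$. We call the unreplaced points *genuine*.

For a set $L$ of leaves, let $\mathcal H_L$ be the space of *additive statistics* $\sum_{\ell\in L}h_\ell(X_\ell)$. Let $\mathcal H$ be this space for the set of all leaves.

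**Assumption 1 (Positivity).** For every edge $uv$ and all states $x,y$, we have $\Pr(X_u=x,X_v=y)\ge\alpha$.

**Assumption 2 (Observability).** For every hidden $v$, every branch at $v$ with leaf set $L$, and every $f:[q]\to\mathbb R$, some $Z\in\mathcal H_L$ satisfies
$$\mathbb E[Z\mid X_v]=f(X_v),\qquad \mathbb EZ^2\le\Gamma\,\mathbb Ef(X_v)^2 .$$

The learner knows $q,m,\alpha,\Gamma$ and $\epsilon$. Note that $q,m\le1/\alpha$. The letters $c,C$ denote positive constants that depend only on $\alpha$ and $\Gamma$ and may change between occurrences. As is customary, we ignore rounding errors in semidefinite programs and eigenvector computations.

### 3.3 Additive statistics

For $Z=\sum_{\ell\preceq v}h_\ell(X_\ell)$ and $w\preceq v$, define
$$Z_w=\sum_{\ell\preceq w}h_\ell(X_\ell),\qquad f_w(x)=\mathbb E[Z_w\mid X_w=x],\qquad |f|^2=\min_{t\in\mathbb R}\sum_x(f(x)-t)^2 .$$
Since $P_{\theta^*}$ has full support, $Z$ determines each $Z_w$ up to a constant, and hence determines $|f_w|$.

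**Lemma 1.** *We have $\alpha\sum_{w\preceq v}|f_w|^2\le\operatorname{Var}Z\le\sum_{w\preceq v}|f_w|^2$. Moreover, $\|Z-\mathbb EZ\|_k\le C\sqrt{k\operatorname{Var}Z}$ for all $k\ge1$.*

*Proof.* Put $d_v=f_v(X_v)-\mathbb EZ$, and $d_w=f_w(X_w)-(M_wf_w)(X_{p(w)})$ for $w\prec v$. These sum to $Z-\mathbb EZ$. They are martingale differences when parents are revealed before their children, and
$$\alpha|f_w|^2\le\mathbb Ed_w^2\le|f_w|^2,\qquad d_w^2\le2|f_w|^2. \tag{1}$$
Orthogonality gives the first claim, and Azuma's inequality gives the second. ∎

## 4 RLT: Robust Latent Tree Learning

Algorithm 1 summarizes the procedure. Its components are defined in Sections 4.1–4.3. Throughout, $\delta>0$ is a sufficiently small constant depending only on $\alpha$ and $\Gamma$. The constants $c,C$ in the lemmas do not depend on $\delta$.

> **Algorithm 1: RLT**
> 1. Estimate the inner product on $\mathcal H$ and use it to recover $T$.
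> 2. Construct the features $Y_v$ from the leaves upward.
> 3. Set $\tau=0$. Repeat $O(\log(n/\epsilon))$ times: compute $\hat g=\mathrm{RobustMean}(g(\tau),0)$, and set $\tau_v\leftarrow\tau_v+\hat g_v\hat H_v^+$ for every block $v$.
> 4. Set $\theta=\mathrm{Round}(\mathrm{Decode}(\tau))$.
> 5. Repeat $O(\log(1/\epsilon))$ times: let $\hat I$ be the average of $S_\theta S_\theta^\top$ over $N$ fresh simulations from $P_\theta$, and set $\theta\leftarrow\mathrm{Round}\big(\theta+\hat I^{-1}\mathrm{RobustMean}(S_\theta,\hat I)\big)$.
> 6. Output $T$ and $\theta$.

### 4.1 Recovering the tree

We first estimate the second moment of every additive statistic to small *relative* error.

**Lemma 2 (Second moments).** *Let $\epsilon\le c\delta^2$ and $N\ge C_\delta n^4$, where $C_\delta$ also depends on $\delta$. With probability at least $0.98$, both of the following hold.*

*(a) For all $Z_1,\dots,Z_6\in\mathcal H$, we have $|(\mathbb E_N-\mathbb E)Z_1\cdots Z_6|\le(\delta/n)\prod_j\|Z_j\|_2$.*

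*(b) A polynomial-time procedure, given the corrupted sample, returns an inner product $\hat Q$ on $\mathcal H$ with $\hat Q(1,1)=1$ and $|\hat Q(Z,Z)-\mathbb EZ^2|\le\delta\,\mathbb EZ^2$ for all $Z\in\mathcal H$.*

Since $1\in\mathcal H$, part (a) also covers products of fewer factors.

For subspaces $U,W\subseteq\mathcal H$, let $\sigma_1(U,W)\ge\sigma_2(U,W)\ge\cdots$ be the singular values of the orthogonal projection from $U$ to $W$. These are the uncentred canonical correlations, and the singular vectors in $U$ are the canonical directions. Write $\hat\sigma_j$ for the values computed with $\hat Q$.

Start from the partition of the leaves into singletons. While at least four parts remain, merge the two parts $A,B$ that minimize $\hat\sigma_{q+1}(\mathcal H_{A\cup B},\mathcal H_{(A\cup B)^c})$. Join the last three parts at one vertex.

**Lemma 3 (Topology).** *If $\hat Q$ is as in Lemma 2(b), this procedure returns $T$.*

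### 4.2 Features and estimating equations

For a leaf $\ell$, let $V_\ell$ be the space of functions of $X_\ell$, and let $Y_\ell\in\mathbb R^m$ be the indicator vector of $X_\ell$.

For a hidden $v$ with children $a,b$, let $\mathcal H_{\mathrm{out}}$ be the additive statistics of the leaves not below $v$. Define $V_v$ as the span of the top $q$ canonical directions of $V_a+V_b$ against $\mathcal H_{\mathrm{out}}$, computed with $\hat Q$. We will see that $1\in V_v$. Let $Y_v\in\mathbb R^q$ list a $\hat Q$-orthonormal basis of $V_v$ whose first element is $1$.

Let $A_v$ be the matrix with columns $\mathbb E[Y_v\mid X_v=x]$, so that $A_\ell=I$ at leaves. When $p(v)$ is hidden, let $B_v=A_vM_v^\top$. Its columns are $\mathbb E[Y_v\mid X_{p(v)}=x]$. For hidden $v$, let $s(v)$ be its sibling, with $s(v_0)=o$, and put
$$R_v=Y_vY_{s(v)}^\top,\qquad H_v=\mathbb ER_v .$$
Let $\hat H_v$ be the estimate of $H_v$ given by $\hat Q$, and let $\hat H_v^+$ be its pseudoinverse.

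**Lemma 4 (Features).** *Let $\hat Q$ be as in Lemma 2(b). There is a constant $K=K(\alpha,\Gamma)$ such that, for every $v\ne o$ and $Z\in V_v$,*
$$\sum_{w\preceq v}|f_w|^2\le K|f_v|^2,\qquad \sum_{w\preceq v,\ \operatorname{dist}(v,w)=r}|f_w|^2\le K(1-1/K)^r|f_v|^2\quad(r\ge0). \tag{2}$$
*The matrices $A_v$, $B_v$ and $H_v$ have full rank and singular values in $[c,C]$.*

For hidden $v$ with children $a,b$, define
$$g_v(\tau)=(Y_a\otimes Y_b-\tau_vY_v)\,Y_{s(v)}^\top,\qquad \tau_v^*=(B_a\odot B_b)A_v^{-1},$$
where $\odot$ is the columnwise Kronecker product. The Markov property gives
$$\mathbb E\big[g_v(\tau^*)\,\big|\,(X_w)_{w\not\prec v}\big]=0. \tag{3}$$
Add one block for the root: $g_o(\tau)=Y_{v_0}Y_o^\top-\tau_o$, with $\tau_o^*=H_{v_0}$ and $R_o=H_o=\hat H_o=I$. Stack all blocks into a vector $g(\tau)$ of dimension $O(n)$. In every block,
$$g_v(\tau)=g_v(\tau^*)-(\tau_v-\tau_v^*)R_v. \tag{4}$$

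**Lemma 5 (Bounded covariance).** *We have $\mathbb Eg(\tau^*)=0$ and $\|\mathbb E\,g(\tau^*)g(\tau^*)^\top\|_{\rm op}\le C$.*

**Lemma 6 (Decoding).** *There is a polynomial-time map $\mathrm{Decode}$ with the following property. If $\|\tau-\tau^*\|\le c$, then $\|\mathrm{Decode}(\tau)-\theta^*\|\le C\|\tau-\tau^*\|$ after relabelling the states of each hidden vertex.*

### 4.3 Robust gradient estimation

Let $y$ be a vector-valued function of the leaves, with values $\tilde y_1,\dots,\tilde y_N$ on the corrupted sample. Given a symmetric matrix $\Sigma$, the routine $\mathrm{RobustMean}(y,\Sigma)$ solves the semidefinite program
$$\min_\omega\ \lambda_{\max}\Big(\sum_i\omega_i\tilde y_i\tilde y_i^\top-\Sigma\Big)\quad\text{subject to}\quad 0\le\omega_i\le\frac1N,\quad \sum_i\omega_i\ge1-\epsilon,$$
and returns $\sum_i\omega_i\tilde y_i$.

**Lemma 7 (Robust mean).** *Let $y_1,\dots,y_N$ be the values on the clean sample. Suppose that $\|\mathbb E_Nyy^\top-\Sigma\|_{\rm op}\le\lambda$. Suppose also that $\|\sum_ir_iy_iy_i^\top\|_{\rm op}\le\lambda$ whenever $0\le r_i\le1/N$ and $\sum_ir_i\le2\epsilon$. Then the output is within $4\sqrt{\epsilon\lambda}$ of $\mathbb E_Ny$.*

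The last stage applies this routine to the gradient of the log-likelihood. Let $\Theta$ be the convex set of parameters on $T$ whose entries are all at least $\alpha$. It contains every relabelling of $\theta^*$. Let $\mathcal T$ be the space of arrays of the same shape with zero row sums.

The score $S_\theta(x)\in\mathcal T$ is the gradient of $\log P_\theta(x)$ along $\mathcal T$, and belief propagation computes it. The Fisher information is the operator $I_\theta=\mathbb E_\theta S_\theta S_\theta^\top$ on $\mathcal T$.

**Lemma 8 (Likelihood expansion).** *Let $\theta\in\Theta$. Then $\mathbb E_\theta e^{\langle z,S_\theta\rangle}\le e^{\|z\|^2/(2\alpha^2)}$ for all $z\in\mathcal T$. If $\theta+\Delta$ is a valid parameter and $\|\Delta\|\le1$, then*
$$\Big\|\frac{\mathbf P_{\theta+\Delta}}{\mathbf P_\theta}-1\Big\|_{L^2(\mathbf P_\theta)}\le C\|\Delta\|,\qquad \Big\|\frac{P_{\theta+\Delta}}{P_\theta}-1-\langle\Delta,S_\theta\rangle\Big\|_{L^2(P_\theta)}\le C\|\Delta\|^2 .$$

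**Lemma 9 (Fisher information).** *There is a constant $r_0>0$ such that $I_\theta\succeq cI$ whenever $\theta\in\Theta$ and $\|\theta-\theta^*\|\le r_0$.*

Finally, $\mathrm{Round}$ projects onto $\Theta$ and then moves each row to the nearest point of a fixed net of mesh $\epsilon/\sqrt{2nm}$. Its range $\mathcal G\subset\Theta$ satisfies $\log|\mathcal G|\le Cn\log(n/\epsilon)$, and $\|\mathrm{Round}(\theta)-\theta^*\|\le\|\theta-\theta^*\|+\epsilon$.

### 4.4 Convergence analysis

**Theorem 10 (Main result).** *Under Assumptions 1 and 2, there are constants $\epsilon_0,C>0$, depending only on $\alpha$ and $\Gamma$, with the following property. Let $0<\epsilon\le\epsilon_0$ and*
$$N\ge C\Big(n^4+\frac{n\log(n/\epsilon)}{\epsilon^2}\Big).$$
*Then RLT runs in time polynomial in $N$. With probability at least $0.9$, against every adversary, it outputs $T$ and a parameter $\hat\theta$ such that, after relabelling hidden states,*
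$$\|\hat\theta-\theta^*\|+\mathrm{TV}(\mathbf P_{\hat\theta},\mathbf P_{\theta^*})\le C\epsilon\sqrt{\log(1/\epsilon)} .$$

**Remarks.** An error of order $\epsilon$ is unavoidable, because the adversary can hide a change of that order in the law of the leaves. The rate matches the one obtained in [CDKS18] when the structure is known and nothing is hidden.

The guarantee also covers inference with the learned model. The expected total variation distance between two conditional laws is at most twice the distance between the joint laws. Hence, for a new observation from $P_{\theta^*}$, the posterior of all hidden variables jointly has expected error $O(\epsilon\sqrt{\log(1/\epsilon)})$.

### Proof of Theorem 10

Work on the event of Lemma 2. By Lemma 3, step 1 returns $T$.

**Step 3 reaches a neighbourhood of the truth.** The features depend on the data. Lemmas 4–6 hold for every admissible $\hat Q$, however, and Lemma 2(a) is uniform over $\mathcal H$, so all of them apply.

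Each coordinate of $g(\tau^*)$ is a sum of $O(1)$ products of at most three additive statistics of bounded norm. Thus each empirical first or second moment of these $O(n)$ coordinates is within $C\delta/n$ of its expectation. The same holds for the entries of $R_v$. With Lemma 5, this gives
$$\|\mathbb E_Ng(\tau^*)\|\le C\delta,\quad \|\mathbb E_Ng(\tau^*)g(\tau^*)^\top\|_{\rm op}\le C,\quad \mathbb E_N\|R_v\|^2\le C,\quad \|\mathbb E_NR_v-\hat H_v\|\le C\delta .$$
Let $\Delta=\tau-\tau^*$. By (4), simultaneously for all $\tau$,
$$\|\mathbb E_Ng(\tau)g(\tau)^\top\|_{\rm op}\le C+2\sum_v\|\Delta_v\|^2\,\mathbb E_N\|R_v\|^2\le C(1+\|\Delta\|^2).$$
Lemma 7 with $\Sigma=0$ shows that $e=\hat g-\mathbb E_Ng(\tau)$ has norm at most $C\sqrt\epsilon\,(1+\|\Delta\|)$. By Lemma 4, $\hat H_v\hat H_v^+=I$ and $\|\hat H_v^+\|\le C$. The error after one update is therefore
$$\Delta_v'=\big[\Delta_v(\hat H_v-\mathbb E_NR_v)+\mathbb E_Ng_v(\tau^*)+e_v\big]\hat H_v^+ .$$
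Since $\sqrt\epsilon\le\delta$ and $\delta$ is small,
$$\|\Delta'\|\le C\delta\|\Delta\|+C\delta\le\tfrac12\|\Delta\|+C\delta .$$
Initially $\|\Delta\|\le C\sqrt n$, so step 3 ends with $\|\Delta\|\le C\delta$. By Lemma 6, step 4 gives $\|\theta-\theta^*\|\le C\delta$ for a labelling of $\theta^*$, which we now fix.

**Concentration of the scores.** Consider any $\theta\in\mathcal G$ at distance $r\le r_0$ from some relabelling of $\theta^*$. Apply Lemma 8 at $\theta$ and use Cauchy–Schwarz. Under the true law, $S_\theta$ has sub-Gaussian norm at most $C$, and
$$\|\mathbb ES_\theta-I_\theta(\theta^*-\theta)\|\le Cr^2,\qquad \|\mathbb ES_\theta S_\theta^\top-I_\theta\|_{\rm op}\le Cr. \tag{5}$$
The standard net bounds for sub-Gaussian vectors in dimension $O(n)$ [Ver18] give
$$\|(\mathbb E_N-\mathbb E)S_\theta\|\le\epsilon,\qquad \|(\mathbb E_N-\mathbb E)S_\theta S_\theta^\top\|_{\rm op}\le\epsilon, \tag{6}$$
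except with probability $e^{Cn-cN\epsilon^2}$.

Let $x_i$ be the clean samples and put $k=\lceil2\epsilon N\rceil$. For a unit vector $z$ and a set $J$ of $k$ indices, the exponential Markov inequality gives
$$\Pr\Big(\sum_{i\in J}\langle z,S_\theta(x_i)\rangle^2>t\Big)\le2^ke^{-ct}.$$
Take $t=Ck\log(1/\epsilon)$, and take a union bound over all $J$ and a $1/4$-net of vectors $z$. Except with probability $e^{Cn-k}$,
$$\max_{|J|\le k}\Big\|\frac1N\sum_{i\in J}S_\theta(x_i)S_\theta(x_i)^\top\Big\|_{\rm op}\le C\epsilon\log(1/\epsilon). \tag{7}$$
By convexity, (7) extends to the fractional weights in Lemma 7.

Our choice of $N$ allows a union bound over $\mathcal G$. So (6) and (7) hold for all these $\theta$ with probability $0.99$. Applying (6) to the simulated samples shows that, with probability $0.99$, we also have $\|\hat I-I_\theta\|_{\rm op}\le\epsilon$ in every round.

**Step 5 contracts.** By (5)–(7), Lemma 7 applies with $\Sigma=\hat I$ and $\lambda=C(r+\epsilon\log(1/\epsilon))$. Lemma 9 gives $\|\hat I^{-1}\|_{\rm op}\le C$. The next iterate is therefore at distance
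$$r'\le C\big(r^2+\sqrt{\epsilon r}+\epsilon\sqrt{\log(1/\epsilon)}\big)\le\tfrac12r+C\epsilon\sqrt{\log(1/\epsilon)}$$
from $\theta^*$, provided $r$ is below a constant $r_1\le r_0$. Choose $\delta$ so that the starting distance is below $r_1$, and then $\epsilon_0$ so that the recursion stays below $r_1$. After $O(\log(1/\epsilon))$ rounds we obtain the bound on $\|\hat\theta-\theta^*\|$. Lemma 8 converts it into the bound in total variation. ∎

## 5 Consequences for Hidden Markov Models and Phylogenies

### 5.1 Hidden Markov models

Consider a hidden chain $U_1,\dots,U_n$ on $[q]$ with observations $X_1,\dots,X_n$ in $[m]$. The transition matrices $F_t$ and emission matrices $O_t$ may all be different.

**Corollary 11.** *Suppose that all initial, transition and emission probabilities are at least $\beta$, and that the $q$-th singular values of all $F_t$ and $O_t$ are at least $\beta$. For $\epsilon\le\epsilon_0(\beta)$, RLT learns the law of $(X_1,\dots,X_n)$ in polynomial time to total variation error $O_\beta(\epsilon\sqrt{\log(1/\epsilon)})$.*

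*Proof.* After marginalizing $U_1$ and $U_n$, the model is a latent tree satisfying Assumption 1 with $\alpha=\beta^2$. The three branches at $U_t$ contain $X_{t-1}$, $X_t$ and $X_{t+1}$ respectively. Let $D_t$ be the diagonal matrix of the law of $U_t$. The joint tables of $U_t$ with these leaves are $F_{t-1}^\top D_{t-1}O_{t-1}$, $D_tO_t$ and $D_tF_tO_{t+1}$.

Each table has $q$-th singular value at least $\beta^3$, and so does the corresponding conditional table. Hence any $f$ has an unbiased estimator $h$, based on that one leaf, with $\|h\|\le\beta^{-3}\|f\|$. Assumption 2 follows with $\Gamma=\beta^{-7}$. ∎

### 5.2 Phylogenies

Let $m=q$. The *strength* of an edge $uv$ is the smallest singular value of the conditional expectation operator from $L^2(X_u)$ to $L^2(X_v)$. It does not depend on the direction.

**Corollary 12.** *Suppose that Assumption 1 holds and that every edge has strength at least $\rho$, where $2\rho^2>1$. Then Theorem 10 applies to trees of any shape, with $\Gamma=(2\rho^2+1)/(2\rho^2-1)$.*

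*Proof.* Orient a branch at $v$ away from $v$, and let $u$ be its first vertex. Given $f$, set $f_u=M_u^{-1}f$ and, further down, $f_w=\frac12M_w^{-1}f_{p(w)}$. The sum $Z$ of $f_\ell(X_\ell)$ over the leaves of the branch has conditional mean $f(X_v)$.

At distance $r$ from $u$ there are at most $2^r$ vertices, and each has $\operatorname{Var}f_w(X_w)\le\rho^{-2}(4\rho^2)^{-r}\operatorname{Var}f(X_v)$. The martingale decomposition in Lemma 1 gives
$$\mathbb E(Z-f(X_v))^2\le\rho^{-2}\sum_{r\ge0}(2\rho^2)^{-r}\operatorname{Var}f(X_v)=\frac{2\operatorname{Var}f(X_v)}{2\rho^2-1}.\qquad∎$$

We next show that observability cannot be dropped. A *symmetric binary model* has uniform spins in $\{\pm1\}$ and a correlation in $[0,1-4\alpha]$ on each edge.

**Proposition 13.** *Suppose that a symmetric binary model with $n\ge5$ leaves violates Assumption 2 for some $\Gamma\ge1$. Then there is a symmetric binary model on a different tree, with $\alpha/2$ in place of $\alpha$, whose leaf law is within $(2\Gamma)^{-1/2}$ in total variation. If $\epsilon\ge2/\sqrt\Gamma$, no estimator recovers the tree with probability $0.9$ in both models, for any $N$.*

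**Remark.** On the complete tree with common correlation $\rho$, the best $\Gamma$ diverges with the depth when $2\rho^2\le1$ (Appendix D). So for these trees a constant fraction of outliers can be tolerated in recovering the topology exactly above the Kesten–Stigum threshold $2\rho^2=1$.

## 6 Conclusions

Positive, observable latent tree models can be learned from contaminated data in polynomial time, with near-optimal error that is independent of the size of the tree.

Two questions remain. Proposition 13 rules out recovering the tree without observability, but it does not rule out learning the law of the leaves alone, and we do not settle that case. Also, the $n^4$ term in the sample size is needed only before the likelihood stage, and it may be avoidable.

## A Proofs for Tree Recovery

### A.1 Proof of Lemma 2

**Part (a).** We use the following inequality [GSS21]. If $\|W\|_k\le Bk^3$ for all $k\ge1$, then, for a universal $c>0$,
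$$\Pr\big(|(\mathbb E_N-\mathbb E)W|>t\big)\le2\exp\big(-c\min\{Nt^2/B^2,\ (Nt/B)^{1/3}\}\big).$$
By Lemma 1 and Hölder's inequality, it applies with $B=C$ to any product of six unit elements of $\mathcal H$. The norm of a six-linear form is at most twice its maximum over a $1/12$-net in each argument, and there are $e^{O(n)}$ such tuples. Taking $t=\delta/(2n)$ proves (a) with probability $0.99$.

**A certificate for fourth moments.** For quartic forms in $Z\in\mathcal H$, write $F\sqsubseteq G$ if $G-F$ is a sum of squares. A product of two positive semidefinite quadratic forms is a sum of squares.

Use the martingale of Lemma 1 for the whole tree, started at $\mathbb EZ$. Let $W$ be a partial sum and $d$ the next difference. For each outcome, both are linear forms in $Z$, and (1) gives $d^2\le(2/\alpha)\mathbb Ed^2$. Since $\mathbb EW^3d=0$ and $2W^2d^2+2d^4-4Wd^3=2(Wd-d^2)^2$,
$$\mathbb E(W+d)^4-\mathbb EW^4\ \sqsubseteq\ \mathbb E[8W^2d^2+3d^4]\ \sqsubseteq\ \frac{16}\alpha\,\mathbb Ed^2\;\mathbb EZ^2 .$$
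Summing gives $\mathbb EZ^4\sqsubseteq(16/\alpha)(\mathbb EZ^2)^2$.

In an orthonormal basis of $\mathcal H$, the empirical fourth moment tensor has expected squared Frobenius error at most $Cn^4/N$, by Lemma 1. With probability $0.99$ this error is at most one, and then $\mathbb E_NZ^4\sqsubseteq\mathbb EZ^4+(\mathbb EZ^2)^2$. Part (a) gives $\mathbb EZ^2\le2\mathbb E_NZ^2$. Hence
$$\mathbb E_NZ^4\sqsubseteq K_0(\mathbb E_NZ^2)^2,\qquad K_0=4(16/\alpha+1). \tag{8}$$

**Part (b).** Give each observed point $\tilde x_i$ weight $\omega_i=1/N$, and let $Q_\omega=\sum_i\omega_iZ(\tilde x_i)^2$. Stop if $\sum_i\omega_iZ(\tilde x_i)^4\sqsubseteq10K_0Q_\omega^2$.

Otherwise, semidefinite programming yields a linear functional $\mathcal L$, nonnegative on sums of squares, whose scores $t_i=\mathcal L[Z(\tilde x_i)^4]\ge0$ satisfy $\sum_i\omega_it_i>10K_0\mathcal L[Q_\omega^2]$. Multiply each positive weight by $1-t_i/t_{\max}$, where the maximum is over points of positive weight, and repeat. Every round sets some weight to zero.

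We claim that the genuine points never lose more total weight than the inserted points. Suppose this is true so far. Then the weights $r_i\in[0,1/N]$ missing from the clean sample, counting the replaced points, sum to at most $2\epsilon$. Put $Q_r=\sum_ir_iZ(x_i)^2$. The Cauchy–Schwarz identity and (8) give
$$Q_r^2\sqsubseteq2\epsilon\sum_ir_iZ(x_i)^4\sqsubseteq2\epsilon K_0(\mathbb E_NZ^2)^2. \tag{9}$$
Since $\mathbb E_NZ^2\le Q_\omega+Q_r$, we have $(\mathbb E_NZ^2)^2\sqsubseteq2Q_\omega^2+2Q_r^2$. For $8\epsilon K_0\le1$, this and (9) imply $(\mathbb E_NZ^2)^2\sqsubseteq4Q_\omega^2$. By (8), the genuine points contribute at most $4K_0\mathcal L[Q_\omega^2]$ to the weighted score. That is less than half of it, which proves the claim for the next round.

At termination, Cauchy–Schwarz bounds the contribution of the inserted points to $Q_\omega$ by $\sqrt{10K_0\epsilon}\,Q_\omega$. With (9), this gives $Q_\omega=(1\pm C\sqrt\epsilon)\,\mathbb E_NZ^2$. Normalize the weights to sum to one and apply (a). ∎

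### A.2 Proof of Lemma 3

We first record a perturbation bound. Write $\hat Q(Z,Z')=\mathbb E[(JZ)(JZ')]$ with $\|J-I\|_{\rm op}\le\delta$, and let $\Pi$ denote orthogonal projection. The values $\hat\sigma_j(U,W)$ are the singular values of $\Pi_{JW}\Pi_{JU}$, and
$$\|\Pi_{JW}\Pi_{JU}-\Pi_W\Pi_U\|_{\rm op}\le2\delta. \tag{10}$$
In particular, $|\hat\sigma_j-\sigma_j|\le2\delta$.

Suppose inductively that all current parts are clades. Collapsing each to a point leaves a tree with internal degree three, so some two parts $A,B$ attach to the same vertex $v$. For such a pair, $A\cup B$ is a clade and is independent of its complement given $X_v$. Hence $\sigma_{q+1}=0$.

Now suppose that $A$ and $B$ attach to different vertices $u$ and $v$. Let $A'$ be the branch at $u$ containing neither $A$ nor $v$, and define $B'$ likewise at $v$. Every entry of the joint table of $(X_u,X_v)$ is at least $\alpha^2$. So the functions
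$$G=f(X_u)+f'(X_v),\qquad \mathbb Ef'(X_v)=0,$$
form a space of dimension $2q-1$, on which $\|f(X_u)\|_2+\|f'(X_v)\|_2\le C\|G\|_2$.

Let $Z$ be the sum of the minimum-norm unbiased estimators of $f$ from $A$ and of $f'$ from $B$. Define $W$ in the same way from $A'$ and $B'$. Both are linear in $G$ and have norm at most $C\|G\|_2$, by Assumption 2. The four branches are independent given $(X_u,X_v)$, so $\mathbb EZW=\mathbb EG^2$. The max–min characterization of singular values gives $\sigma_{2q-1}\ge c$, and hence $\sigma_{q+1}\ge c$.

For small $\delta$, the procedure therefore merges only parts attached to a common vertex. These merges reconstruct $T$. ∎

## B Proofs for the Estimating Equations

### B.1 Proof of Lemma 4

We prove the following statement by induction from the leaves.

> The space $V_v$ contains the constants, and conditional expectation given $X_v$ maps it bijectively onto the functions of $X_v$. Moreover, let $Z$ be any additive statistic below $v$, with associated functions $f_w$. Then the element $\tilde Z\in V_v$ with the same conditional mean satisfies
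> $$\operatorname{Var}\tilde Z\le\operatorname{Var}Z+\sum_{w\preceq v}|f_w|^2. \tag{11}$$

At a leaf, $\tilde Z=Z$. Let $v$ be hidden with children $a,b$, and put $U=V_a+V_b$. The statistic $Z'=\tilde Z_a+\tilde Z_b\in U$ has the same conditional mean as $Z$ given $(X_a,X_b)$. Conditional independence and the induction hypothesis give
$$\operatorname{Var}Z'\le\operatorname{Var}Z+\sum_{w\prec v}|f_w|^2. \tag{12}$$

Let $F$ be the space of functions of $X_v$, and put $\Gamma'=(1+1/\alpha)\Gamma$. By (12), Lemma 1 and Assumption 2, the map $\Pi_F:U\to F$ has a right inverse of norm at most $\sqrt{\Gamma'}$. This bound does not depend on the depth.

The orthogonal complement in $U$ of the kernel of this map is $V^\circ=\Pi_UF$, which contains the constants. By the Markov property, projection from $U$ to $\mathcal H_{\rm out}$ factors through $F$. Assumption 2 for the upward branch then gives
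$$\sigma_q(U,\mathcal H_{\rm out})\ge(\Gamma\Gamma')^{-1/2},\qquad\sigma_{q+1}(U,\mathcal H_{\rm out})=0,$$
and the top $q$ canonical directions span $V^\circ$.

By (10) and Wedin's theorem, $V_v$ is within angle $C\delta$ of $V^\circ$. It contains the constants, since they have estimated canonical correlation one while $\hat\sigma_{q+1}\le2\delta$. For small $\delta$, the map $\Pi_F$ is invertible on $V_v$, with inverse of norm at most $2\sqrt{\Gamma'}$.

Let $\tilde Z\in V_v$ and $Z^\circ\in V^\circ$ both have conditional mean $f_v$. The preceding bounds give $\|\tilde Z-Z^\circ\|_2\le C\delta\|f_v(X_v)\|_2$. Both spaces contain the constants, so we may centre $f_v$ and obtain $\|\tilde Z-Z^\circ\|_2\le C\delta|f_v|$.

The difference $\tilde Z-Z^\circ$ lies in the kernel of $\Pi_F$ on $U$, so it is orthogonal to $V^\circ$. Also, $Z^\circ$ has minimum norm among the elements of $U$ with its conditional mean. Thus
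$$\operatorname{Var}\tilde Z=\operatorname{Var}Z^\circ+\|\tilde Z-Z^\circ\|_2^2\le\operatorname{Var}Z'+C\delta^2|f_v|^2 .$$
When $C\delta^2\le1$, this and (12) prove (11).

**Decay.** Apply (11) to the estimator that Assumption 2 provides for a centred function, and use Lemma 1. Every $Z\in V_v$ then satisfies $\operatorname{Var}Z\le\Gamma'|f_v|^2$. This gives the first bound in (2), with $K=\Gamma'/\alpha$.

The spaces are nested, so $Z\in V_v$ implies $Z_w\in V_w$ for every $w\preceq v$. Let $t_r$ be the sum of $|f_w|^2$ over descendants at distance at least $r$. Applying the first bound at every descendant at distance $r$ gives $t_r\le K(t_r-t_{r+1})$. Hence $t_r\le(1-1/K)^rt_0$, which proves the second bound.

**Conditioning.** For hidden $v$, the statistic $z^\top Y_v$ has norm comparable to $\|z\|$. Its norm is also comparable to that of its conditional mean, $A_v^\top z$. So the singular values of $A_v$ lie in $[c,C]$.

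By Assumption 2 and Jensen's inequality, the conditional table from a hidden vertex to any neighbour has a right inverse of norm at most $C$. This proves the claim for $B_v$.

For $v\ne v_0$, we have $H_v=B_vDB_{s(v)}^\top$, where $D$ is the diagonal matrix of the law of $X_{p(v)}$. Finally, $H_{v_0}$ is the product of $A_{v_0}$, the diagonal matrix of the law of $X_{v_0}$, and the conditional table from $v_0$ to $o$. ∎

### B.2 Proof of Lemma 5

The mean is zero by (3) and the definition of $\tau_o^*$. The two blocks $o$ and $v_0$ have bounded second moments by Lemma 1, so we may omit them. Fix a unit vector $z=(z_v)$, and let $G_v=\langle z_v,g_v(\tau^*)\rangle$ and $G=\sum_vG_v$.

Reveal all variables, parents before children. Let $D_w$ denote the martingale difference at $w$, so that $\mathbb EG^2=\sum_w\|D_wG\|_2^2$.

By (3), the conditional expectation of $G_v$ is zero up to and including the time at which $v$ is revealed. After that time $X_{p(v)}$ is known, and $G_v$ depends only on strict descendants of $p(v)$. By the Markov property,
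$$D_wG_v=0\quad\text{unless } w\prec p(v)\text{ and }w\ne v. \tag{13}$$
In particular, the ancestors of $v$ contribute nothing, however strongly they are correlated with $X_v$.

For the remaining $w$, form $X'$ by redrawing the subtree of $w$, including $w$, given $X_{p(w)}$. Jensen's inequality gives $\|D_wG_v\|_2\le\|G_v(X)-G_v(X')\|_2$.

The function $G_v$ involves $Y_u$ for four vertices $u$: the two children of $v$, the vertex $v$, and its sibling. By (13), either $w\preceq u$ or $Y_u$ is unchanged. For $w\preceq u$, let $k(u,w)^2$ be the sum of $|f_w|^2$ over the coordinates of $Y_u$. Only the part of $Y_u$ below $w$ changes, and its coordinates lie in $V_w$. Lemmas 1 and 4 therefore give
$$\|Y_u(X)-Y_u(X')\|_6\le Ck(u,w),\qquad \sum_{w\preceq u,\ \operatorname{dist}(u,w)=r}k(u,w)^2\le C(1-1/K)^r .$$

Let $\beta_u$ be the sum of $\|z_v\|$ over the at most three blocks $v$ that involve $Y_u$. Then $\sum_u\beta_u^2\le12$. Each $G_v$ is a polynomial of degree at most three in features with bounded sixth moments, and its coefficients are $O(\|z_v\|)$. Hölder's inequality gives
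$$\|D_wG\|_2\le C\sum_{u\succeq w}\beta_u\,k(u,w).$$
A vertex has at most one ancestor at each distance $r$. Grouping terms by $r$ and applying Minkowski's inequality,
$$\|G\|_2\le C\sum_{r\ge0}\Big(\sum_u\beta_u^2\sum_{w\preceq u,\ \operatorname{dist}(u,w)=r}k(u,w)^2\Big)^{1/2}\le C\sum_{r\ge0}(1-1/K)^{r/2}\le C.\qquad∎$$

### B.3 Proof of Lemma 6

We use the eigenvector method of [Cha96, MR06]. Let $\mathbf 1_u$ be the known vector with $\mathbf 1_u^\top Y_u\equiv1$. For hidden $v$ with children $a,b$, write $\tau_v[z]=(I\otimes z^\top)\tau_v$. Then
$$\tau_v^*[\mathbf 1_b]=B_aA_v^{-1},\qquad \tau_v^*[\mathbf 1_b]^+\,\tau_v^*[z]=A_v\operatorname{diag}(B_b^\top z)A_v^{-1}. \tag{14}$$

By Lemma 4, the columns of $B_b$ are at mutual distance at least $c$. A random unit vector $z$ separates their projections by a constant with positive probability. Hence some point of a fixed finite net of the sphere does so too.

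Given $\tau_v$, form the second matrix in (14) for every $z$ in this net, and keep the one with the largest minimum eigenvalue gap. Let $\eta_v=\|\tau_v-\tau_v^*\|$. Each matrix is within $C\eta_v$ of its exact value, whose eigenbasis $A_v$ is well conditioned. So for small $\eta_v$, the selected $z$ has a true gap of at least $c$, and the eigenvectors are accurate to $C\eta_v$. Scaling them to have first coordinate one estimates $A_v$ to within $C\eta_v$, up to the order of its columns. This order fixes the labels at $v$.

The remaining quantities follow from
$$B_a=(I\otimes\mathbf 1_b^\top)\tau_v^*A_v,\qquad B_b=(\mathbf 1_a^\top\otimes I)\tau_v^*A_v,\qquad M_w^\top=A_w^{-1}B_w .$$
The joint table of $(X_{v_0},X_o)$ is $A_{v_0}^{-1}\tau_o^*$, and it determines $M_o$ and $M_{v_0}$.

These formulas are Lipschitz near the true values, with constant $C$. Each table uses at most two blocks of $\tau$, and each block is used by at most four tables. Summing squared errors proves the lemma. ∎

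## C Proofs for Robust Gradient Estimation

### C.1 Proof of Lemma 7

Weight $1/N$ on the genuine points is feasible and has objective value at most $\lambda$. For the optimal weights, let $r_i$ be the weights missing from the clean sample. They sum to at most $2\epsilon$, and
$$\sum_{\text{inserted}}\omega_i\tilde y_i\tilde y_i^\top=\sum_i\omega_i\tilde y_i\tilde y_i^\top-\mathbb E_Nyy^\top+\sum_ir_iy_iy_i^\top\preceq3\lambda I .$$
The inserted points have total weight at most $\epsilon$. By Cauchy–Schwarz, the error is at most $\sqrt{3\epsilon\lambda}+\sqrt{2\epsilon\lambda}\le4\sqrt{\epsilon\lambda}$. ∎

### C.2 Proof of Lemma 8

For $\Delta\in\mathcal T$, put $\eta_w=\Delta_w(X_{p(w)},X_w)/M_w(X_{p(w)},X_w)$, omitting the parent at the root. Under $\mathbf P_\theta$ these are martingale differences with $|\eta_w|\le\|\Delta_w\|/\alpha$. Moreover, $\langle\Delta,S_\theta\rangle$ is the conditional expectation of $\sum_w\eta_w$ given the leaves. The first claim follows from the Jensen and Azuma–Hoeffding inequalities.

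Number the vertices in the order of revelation, and let $L_j=\prod_{i\le j}(1+\eta_i)$. The final product is $L=\mathbf P_{\theta+\Delta}/\mathbf P_\theta$. Conditioning on one step at a time gives
$$\mathbb E_\theta(L_j-1)^2\le e^{\|\Delta\|^2/\alpha^2}-1\le C\|\Delta\|^2 .$$
Also, $L-1-\sum_j\eta_j=\sum_j\eta_j(L_{j-1}-1)$ is a sum of orthogonal terms, so its second moment is at most $C\|\Delta\|^4$. Conditioning on the leaves can only decrease this moment. ∎

### C.3 Proof of Lemma 9

**At the true parameter.** Build the features using the exact inner product and keep them fixed. Take a unit vector $\Delta\in\mathcal T$, and let $\theta=\theta^*+t\Delta$ with $t\downarrow0$. Define $A_v(\theta)$, $B_v(\theta)$, $H_v(\theta)$ and $\tau(\theta)$ by the formulas of Section 4.2 under $\mathbf P_\theta$. They are continuous in $\theta$, and
$$\mathbb E_\theta g_v(\tau^*)=(\tau_v(\theta)-\tau_v^*)H_v(\theta).$$
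Let $\chi=\|P_\theta/P_{\theta^*}-1\|_2$. Lemma 5 and Cauchy–Schwarz give $\|\mathbb E_\theta g(\tau^*)\|\le C\chi$. Hence $\|\tau(\theta)-\tau^*\|\le C\chi$ for small $t$.

The identities in Appendix B.3 hold at $\theta$ as well, so $\mathrm{Decode}(\tau(\theta))$ equals $\theta$ up to relabelling. By Lemma 6, $\theta$ is within $C\chi$ of a relabelling of $\theta^*$. There are finitely many relabellings, so for small $t$ the nearest one is $\theta^*$ itself. Thus $t\le C\chi$. Letting $t\to0$ in Lemma 8 gives $\|\langle\Delta,S_{\theta^*}\rangle\|_2\ge c$.

This variable has bounded fourth moment, so Hölder's inequality also gives $\mathbb E|\langle\Delta,S_{\theta^*}\rangle|\ge c$.

**At nearby parameters.** Let $\theta\in\Theta$ with $\|\theta-\theta^*\|\le r_0\le\alpha$, and put $\theta'=\theta+r_0\Delta$. Apply Lemma 8 first at $\theta^*$, to both $\theta$ and $\theta'$, and then at $\theta$. This gives
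$$cr_0-Cr_0^2\le2\,\mathrm{TV}(P_{\theta'},P_\theta)\le r_0\langle\Delta,I_\theta\Delta\rangle^{1/2}+Cr_0^2 .$$
Choosing $r_0$ to be a small constant completes the proof. ∎

## D Proof of Proposition 13

The comparison below adapts the relation between percolation and conductance on trees [Lyo92, Mar98]; see also [EKPS00].

For a spin $X_v$ and a set of leaves, let $\mu$ be the conditional mean of $X_v$ given those leaves. Put $x=\mathbb E\mu^2$, and let $y$ be the largest squared correlation between $X_v$ and an additive statistic of those leaves. We claim that on every rooted subtree
$$x\le\varphi(y):=1-e^{-2y/(1-y)} .$$
The function $\varphi$ is concave on $[0,1]$, with $\varphi(0)=0$, $\varphi'(0)=2$ and $\varphi(1)=1$. At a leaf, $x=y=1$. Crossing an edge of correlation $\rho$ multiplies both $x$ and $y$ by $\rho^2$, so concavity preserves the claim.

When two branches join, the quantities $y/(1-y)$ add, because they are the inverse noise variances of the best unbiased linear estimators. For independent $\mu_1,\mu_2$ having the two symmetric marginal laws, Bayes' rule gives
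$$1-x=\mathbb E\,\frac{(1-\mu_1^2)(1-\mu_2^2)}{1-\mu_1^2\mu_2^2}\ge(1-x_1)(1-x_2).$$
This preserves the claim too. Hence $x\le2y$ for every branch.

If Assumption 2 fails, some branch has $y<1/\Gamma$. Let $e$ be the edge joining it to its hidden vertex, and set the correlation of $e$ to zero. The two sides become independent, with unchanged marginals. By data processing, the leaf law changes by at most $\frac12\mathbb E|\mu|\le(2\Gamma)^{-1/2}$.

One side of $e$ has at least three leaves. On that side, detach $e$ and suppress its endpoint, multiplying the two adjacent correlations. Subdivide a different edge on that side, splitting its correlation $\rho$ as $\sqrt\rho\cdot\sqrt\rho$, and attach $e$ at the new vertex. This changes the tree but not the leaf law. All correlations remain at most $1-2\alpha$.

Couple samples from the two models optimally. If $\epsilon\ge2/\sqrt\Gamma$, Markov's inequality shows that at most $\epsilon N$ pairs differ with probability at least $0.64$. On that event, the adversary can turn the first sample into the second. An estimator that succeeds with probability $0.9$ on the second model therefore fails with probability at least $0.54$ on the first. ∎

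For the complete tree with common correlation $\rho$, the same rules give $y_{h+1}=2\rho^2y_h/(1+y_h)$ for branches of depth $h$. This sequence tends to zero when $2\rho^2\le1$, which proves the remark in Section 5.2.
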